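# THE OPTIMAL CONVERGENCE FACTOR OF STABLE PARALLEL ALGORITHMS FOR A QUASICOMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quasicomplementarity problems of impulse control type with a well-conditioned M-matrix and an obstacle operator that contracts by a factor $\mu$. The sequential algorithm SCP reduces the error by $\mu^k$ in $k$ rounds. We determine how far stable parallel algorithms can improve on this, for fixed $k$ and dimension $n\to\infty$. These algorithms have a bounded number of stages per round and amplification bounds $n^{o(1)}$. They need not be monotone, and may use extrapolation, coarse corrections, smoothed Newton steps and exact solves of auxiliary obstacle problems. We prove that the least size that guarantees a fixed reduction strictly between $\mu^{kL}$ and $\mu^{k(L-1)}$ is $\exp\Theta((\log n)^L)$. In particular, SCP is asymptotically optimal, including the constant, among such algorithms of polynomial size.

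*Key words:* Quasicomplementarity problem, Impulse control, Parallel algorithm, Optimal convergence factor, Random projection.

## 1. Introduction

We study the quasicomplementarity problem (QCP) of impulse control: find $u\in R^n$ with

$$\min\{Au-f,\ u-Bu\}=0, \tag{1}$$

where

$$A=I-P,\qquad (Bu)_i=\max_{j\in\Gamma_i}(\mu u_j-c_{ij}),\qquad \Gamma_i\neq\emptyset. \tag{2}$$

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is the vector of ones. We fix $0<\mu<1$ and $R\ge 3/\mu$, and assume

$$P\ge0,\qquad P\mathbf 1\le\mathbf 1,\qquad \|A^{-1}\|\le R,\qquad 0\le c_{ij}\le R. \tag{3}$$

Then (1) has a unique solution $u^*$. An *input* is a pair $(f,u^0)$ with $\|f\|\le R$ and $\|u^0-u^*\|\le1$. The *error* of an algorithm is the supremum, over inputs, of the distance from its output to $u^*$.

Zhou, Zan and Zeng [18] proved monotone convergence of two algorithms for QCPs with a strictly T-monotonic operator. The first, SCP, freezes the obstacle and solves an ordinary complementarity problem (CP) at each step. This is the iteration of Bensoussan and Lions [6], whose geometric convergence goes back to [10]. The second, SA, distributes the work over subdomains. Policy iteration and penalty methods are the usual alternatives [3, 16]. All of them run through a chain of dependent steps, whereas a linear system needs only one application of a precomputed inverse. Can parallel work shorten the chain for a QCP?

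We answer this for the stable algorithms defined in Section 2, with a fixed number $k$ of rounds and $n\to\infty$. For every integer $L\ge1$ and every $\eta>0$ there are $c,C>0$ with the following properties.

* On a certain QCP with symmetric positive definite $A$, every such algorithm of size at most $\exp(c(\log n)^{L+1})$ has error at least $\mu^{kL}-\eta$ (Theorem 1).
* Every QCP (1)–(3) has such an algorithm of size $\exp(C(\log n)^L)$ with error at most $\mu^{kL}+\eta$ (Theorem 2).

Thus the best factor per round stays at the value $\mu$ of SCP until the size reaches $n^{\Theta(\log n)}$. It then drops in steps to $\mu^2,\mu^3,\dots$. The lower bound uses no complexity hypothesis, and the algorithm knows $A$ and $B$ in advance.

The lower bounds for Bellman equations in [9, 14] assume a span condition, and that in [17] assumes local communication. They do not apply once global solves are allowed. P-completeness [15] gives conditional evidence against fast exact parallel solution, but no convergence factor.

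Our tools come from circuit complexity. Aiello, Goldwasser and Håstad [2] showed, relative to an oracle, that rounds of interaction cannot be reduced by an unbounded factor. The closest work is that of Chen, Oliveira, Servedio and Tan [7] on Boolean circuits for skewed AND–OR trees. Our tree and its projection are adapted from theirs, with averages in place of AND. The new steps are Lemmas 2 and 4, which handle obstacle solves and dense real operations, and Lemma 6, which gives the exact power of $\log n$. The upper bound adapts the round reduction of [4, 8] and sparse sampling [13].

## 2. The Sequential CP Algorithm and Its Competitors

Let $Fv$ be the solution $y$ of the CP $\min\{Ay-f,\ y-Bv\}=0$.

**Algorithm SCP**

$1^0$. Read $(f,u^0)$ and set $j:=0$;

$2^0$. Compute $u^{j+1}:=Fu^j$;

$3^0$. Set $j:=j+1$, and return to $2^0$ if $j<k$.

**Lemma 1.** *Let $y^0=0$ and $y^{t+1}=\max\{Py^t+f,\ Bv\}$. Then*

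$$\|Fv-Fv'\|\le\mu\|v-v'\|,\qquad \|Fv\|\le\mu\|v\|+R+R^2,\qquad \|y^t-Fv\|\le \frac{R\|Fv\|}{t+1}.$$

*Proof.* By (3), $A^{-1}=\sum_tP^t$. Since $P^t\mathbf 1$ decreases with $t$, we have $\|P^t\|\le R/(t+1)$. The CP reads $y=\max\{Py+f,Bv\}$, and replacing $y$ by $y'$ changes the right side by at most $P|y-y'|$. Hence $Fv$ is well defined and $|y^t-Fv|\le P^t|Fv|$. By induction, $\|y^t(v)-y^t(v')\|\le\mu\|v-v'\|$ and $|y^t|\le\|Bv\|\mathbf 1+A^{-1}|f|$. Let $t\to\infty$. ∎

So $u^*$ is the unique fixed point of $F$, and SCP has error at most $\mu^k$.

We now define its competitors. An algorithm is designed for given $A$ and $B$, with unlimited preprocessing. It has a *size* $S\ge2n$ and a *stability bound* $\Lambda\ge2$. It first stores the components of $(f,u^0)$. In each subsequent stage it computes new numbers in parallel from the vector of all numbers stored earlier. At most $S$ numbers are stored, each has modulus at most $\Lambda$ on every input, and $n$ of them are the output. There are two kinds of operations.

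A *light operation* is any function $\Phi$ of the stored vector with the following property. For every stored vector $b$ that occurs, there are weights $\lambda_j\ge0$, depending on $b$, such that

$$\sum_j\lambda_j\le\Lambda,\qquad |\Phi(a)-\Phi(b)|\le\sum_j\lambda_j|a_j-b_j|\quad\text{for every $a$ that occurs.} \tag{4}$$

A *form* is an affine function of the stored vector whose coefficients, including the constant, have absolute sum at most $\Lambda$. A *heavy operation* returns one of the following:

* (H1) the maximum of at most $S$ forms;
* (H2) the smoothed maximum $\tau\log\sum_j\exp(g_j/\tau)$ of at most $S$ forms $g_j$, with fixed $0<\tau\le1$;
* (H3) a component of the solution of a CP $\min\{My-r,\ y-\psi\}=0$ of dimension at most $S$. Here $M$ is any fixed nonsingular M-matrix with $M\mathbf 1\ge0$, the components of $M^{-1}r$ are forms, and those of $\psi$ are of type (H1).

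The condition number of $M$ is not restricted.

Fix an integer $d\ge1$. A *$k$-round algorithm* has $k$ stages of heavy operations. Before the first of these, and after each of them, it has at most $d$ stages of light operations. We call a sequence of algorithms *stable* if $\Lambda=n^{o(1)}$.

**Remark 1.** A step of SCP is one round, with size $O(n)$ and $\Lambda=O(1)$. So is a step of SA when each index lies in boundedly many subdomains. Multiplication by any matrix of norm at most $\Lambda$ is light, whatever the signs of its entries. This covers residuals, extrapolation and bounded linear coarse corrections. Functions of boundedly many arguments with Lipschitz constant $n^{o(1)}$ are also allowed, and hence so are normalized inner products $n^{-1}(v,v')$.

**Remark 2.** Write (1) as $u=\max\{Pu+f,Bu\}$, and smooth the whole maximum in each row as in (H2), with $1/\tau=n^{o(1)}$. A Newton step for this equation is one round of a stable algorithm.

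To see this, store the smoothed maximum $s$ of each row. That row of the Jacobian $J$ is formed with the probabilities $\pi_j=\exp((g_j-s)/\tau)$, and

$$\sum_j|\pi_j(a)-\pi_j(b)|=2\sum_j(\pi_j(b)-\pi_j(a))^+\le\frac2\tau\sum_j\pi_j(b)\big(|g_j(a)-g_j(b)|+|s(a)-s(b)|\big).$$

The matrix $J$ has nonpositive off-diagonal entries and maps $A^{-1}\mathbf 1+\mu R(1-\mu)^{-1}\mathbf 1$ to a vector $\ge\mathbf 1$. Hence $\|J^{-1}\|\le R/(1-\mu)$. Now (4) for the solution of $Jy=r$ follows from

$$y(a)-y(b)=J(b)^{-1}\big[r(a)-r(b)-(J(a)-J(b))y(a)\big].$$

The next lemma reduces all heavy operations to maxima.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $H$ be a heavy operation, let $\Omega$ be a set of at most $2^n$ stored vectors that occur, and let $0<\delta<1$. There is a family of at most $(S\Lambda/\delta)^{C_0}$ functions $T$ such that:*

*(i) each $T$ is a maximum of at most $S^3$ affine functions whose linear coefficients have absolute sum at most $2\Lambda$;*

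*(ii) for each $b\in\Omega$ there are weights $\lambda_T\ge0$, of sum at most $(\Lambda/\delta)^{C_0}$, with*

$$|H(a)-H(b)|\le\delta+\sum_T\lambda_T|T(a)-T(b)|\qquad\forall a\in\Omega.$$

*Proof.* Case (H1) is trivial. For (H2), let $G_j$ be independent centred standard Gumbel variables. Then $\max_j(g_j+\tau G_j)-H$ is $\tau$ times a centred standard Gumbel variable. By Bernstein's inequality and a union bound, some average of $O(n/\delta^2)$ realizations of this maximum is within $\delta$ of $H$ on $\Omega$. Take these realizations as the family and rescale $\delta$.

For (H3), put the components of $M^{-1}r$ in the family and subtract this vector from the unknown. The new unknown satisfies $My\ge0$, so $y\ge0$. After scaling the rows of $M$ we get

$$y=\max\{\varphi,\ \tilde Py\},\qquad \varphi=(\psi-M^{-1}r)^+,\qquad 0\le\varphi\le\beta:=2\Lambda^2,$$

where $\tilde P$ is substochastic with spectral radius less than one. Superscripts $a,b$ will indicate the stored vector.

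Let $X_t$ be the Markov chain of $\tilde P$, started at the required index $i$ and absorbed at a state where $y=\varphi=0$. Let $\tau_a$ be the first time at which $y^a=\varphi^a$. Then $y^a(X_t)$ is a supermartingale and $y^a_i=E\varphi^a(X_{\tau_a})$. This holds for any starting index, so $0\le y^a\le\beta$. Moreover,

$$y_i^b-y_i^a\le E(\varphi^b-\varphi^a)(X_{\tau_b}).$$

This is the required bound in one direction, with the components of $\varphi$ added to the family.

For the other direction, put $\sigma_0=0$. Let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $y^b(X_t)$ differs from $y^b(X_{\sigma_j})$ by more than $\delta$. Let $W$ be the number of finite $\sigma_j$. The variables $Y_j=y^b(X_{\sigma_j})$, taken as $0$ if $\sigma_j=\infty$, form a supermartingale in $[0,\beta]$. The identity

$$(Y_{j+1}-Y_j)^2=Y_{j+1}^2-Y_j^2+2Y_j(Y_j-Y_{j+1})$$

gives $E\sum_j(Y_{j+1}-Y_j)^2\le3\beta^2$. Hence $EW\le4\beta^2/\delta^2$.

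Let $T_j$ be the maximum of $\varphi$ over the states first visited during $[\sigma_j,\sigma_{j+1})$, or $0$ if there are none. The state $X_{\tau_a}$ is first visited at time $\tau_a$. For the interval containing this time we therefore have

$$\varphi^a(X_{\tau_a})\le T_j(a),\qquad T_j(b)\le y^b(X_{\tau_a})+2\delta.$$

Put $Z=\max_j|T_j(a)-T_j(b)|\le\beta$ and $W_0=4\beta^3/\delta^3$. Optional stopping and Markov's inequality give

$$y^a_i-y^b_i\le2\delta+EZ\le3\delta+E\big[Z\,1_{\{W\le W_0\}}\big].$$

By Hoeffding's inequality there are $O(n\beta^2/\delta^2)$ paths whose empirical mean is within $\delta$ of the last expectation for all pairs in $\Omega^2$. On these paths, bound $Z$ by $\sum_j|T_j(a)-T_j(b)|$. The resulting weights depend only on $b$ and have sum at most $W_0$.

Each $T_j$ corresponds to an interval in the list of first visits of a chosen path. One path has $O(S^2)$ such intervals, so the family has the required size. Rescaling $\delta$ finishes the proof. ∎

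## 3. A Tree Problem and Its Projections

Fix an integer $N\ge1$ and $0<\theta<1$. Let $m$ be large and put $\ell=\log m$. Take weights $p_1,\dots,p_q\ge0$ with

$$\sum_jp_j=1,\qquad \max_jp_j\le\ell^{-2},\qquad q\le\ell^5. \tag{5}$$

A *block* consists of a *centre* and $q$ *ports*. A tree of height $1$ is a block in which every port has $m$ children, called *leaves*. A tree of height $i+1$ is a block in which every port has $m^2$ children, these being the top centres of disjoint trees of height $i$. A block has the height of the tree that it heads.

Each leaf $e$ carries a variable $x_e\in\{0,1\}$. Define $V$ as $x_e$ at a leaf, as the maximum over the children at a port, and as the $p$-weighted mean over the ports at a centre. Write $V_i(x)$ for the value at the top centre of a tree of height $i$.

To obtain a QCP, take $q=\lceil\ell^2\rceil$ and $p_j=1/q$. The tree of height $N+1$ has $m^{2N+1+o(1)}$ nodes. Given a large $n$, choose the largest $m$ for which it has at most $n$ nodes, and add isolated nodes to reach $n$. Then

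$$m\le n<m^{2N+2}. \tag{6}$$

Put $P_{ij}=P_{ji}=1/q$ when $j$ is a port of the centre $i$, and set all other entries to zero. Let $\Gamma_i$ be the set of children if $i$ is a port, and $\{i\}$ otherwise. Set all $c_{ij}=1$.

**Lemma 3.** *This QCP satisfies (3), and $A$ is symmetric positive definite and strictly T-monotonic. There are inputs $(f(x),u^0(x))$, each component of which depends on at most one $x_e$, for which $u^*=2\mu^NV_{N+1}(x)$ at the top centre.*

*Proof.* The eigenvalues of $P$ are $0$ and $\pm q^{-1/2}$. Solving $Ay=\mathbf 1$ gives $\|A^{-1}\|=2q/(q-1)\le3$. Strict T-monotonicity follows from $(Ay,y^+)\ge(Ay^+,y^+)$.

Take $f=2x_e/\mu$ at leaves, $1$ at centres, $-2$ at ports and $0$ at isolated nodes. Substitution in (1) shows that $u^*=f$ at leaves and isolated nodes, while in a block of height $i$,

$$u^*=2\mu^{i-1}V\ \text{ at the centre},\qquad u^*=2\mu^{i-1}V-1\ \text{ at the ports}. \tag{7}$$

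The obstacle is active exactly at the ports. Let $u^0=f$ at leaves and isolated nodes. Elsewhere define $u^0$ by (7) with $V$ replaced by $1/2$. Then $\|u^0-u^*\|\le1$. ∎

We next lower the height by a random substitution. Let $\nu$ be the law of $q$ independent bits $y_j$ of mean $\theta/4$, conditioned on $\sum p_jy_j\le\theta$. Put $t=\lfloor\ell/(4\log(4/\theta))\rfloor$. Then

$$\text{any prescription of at most $t$ bits has $\nu$-probability at least } \tfrac12m^{-1/4}. \tag{8}$$

Indeed, before conditioning it has probability at least $(\theta/4)^t\ge m^{-1/4}$. Given the prescription, $\sum p_jy_j$ has mean at most $\theta/4+t\ell^{-2}\le\theta/2$, and Markov's inequality applies.

A *projection* of a tree of height $i+1\ge2$ is constructed in three steps.

(a) Independently at each port of height $1$, choose one leaf uniformly. Call the chosen set $U$, and set all other variables to $0$. Each block of height $1$ retains $q$ variables, whose values form its *pattern*.

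(b) Independently, make each such block *live* with probability $\rho=2/m$. A live block receives a new variable $z$ and the pattern $(z,\dots,z)$. Every other block receives an independent pattern of law $\nu$.

(c) Below each port of height $2$, keep $m$ live blocks and set $z=0$ in the other live blocks.

By Chernoff's bound, step (c) is possible except with probability at most $n\exp(-m/4)$. The kept blocks become the leaves of a tree of height $i$. We write the substitution as $x=\pi(z)$. A kept block has value $z$ and every other block of height $1$ has value at most $\theta$. Therefore

$$|V_{i+1}(\pi(z))-V_i(z)|\le\theta. \tag{9}$$

Call a real function $g$ on a Boolean cube *$(Q,\varepsilon)$-tame* if for every point $b$ there are weights $\lambda_e^b\ge0$ with

$$\sum_e\lambda_e^b\le Q,\qquad |g(a)-g(b)|\le\varepsilon+\sum_e\lambda^b_e|a_e-b_e|\quad\forall a.$$

This is a real-valued relative of randomized certificate complexity [1]. Projections preserve tameness. A light operation applied to $(Q,\varepsilon)$-tame functions gives a $(\Lambda Q,\Lambda\varepsilon)$-tame function.

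A *decision tree* queries variables adaptively and returns a value at the end of each branch. If it has depth at most $D$ and oscillation at most $\omega$, it is $(\omega D,0)$-tame: put weight $\omega$ on each variable queried at $b$.

Below we identify Boolean vectors with sets. The device of answering the same queries twice in the next proof is borrowed from multi-switching lemmas [12].

**Lemma 4.** *Assume $g_1,\dots,g_K$ are $(Q,\varepsilon)$-tame, with $\varepsilon>0$ and $4Q/\varepsilon\le\sqrt m$. Put $w=\lceil2\ell^{-1}\log K\rceil+1$, and let $r\ge1$ be an integer. With probability at least $1-m^{-r/2}$ over $U$, there is a decision tree $\mathcal D$ on $\{0,1\}^U$ of depth less than $rw$ such that, on the subcube of each branch, every $g_j$ is within $2\varepsilon$ of a decision tree of depth less than $w$.*

*Proof.* A *position* is a pair $b\subset Z\subset U$. It represents all $x\subset U$ with $x\cap Z=b$. Say that $g_j$ is *settled* there if its weights at $b$ have sum at most $\varepsilon$ on $U\setminus Z$. In that case $|g_j(x)-g_j(b)|\le2\varepsilon$ for all these $x$.

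At a position, let $D_j$ be the least depth of a tree of further queries that settles $g_j$ at the end of every branch. Let $\Delta$ be the least depth of a tree that achieves $\max_jD_j<w$ at the end of every branch. Both are finite, since $Z=U$ settles everything. By minimality, if we query any $s$ new variables, some answers decrease $D_j$ by at most $s$. The same holds for $\Delta$.

Consider the following random process, which does not depend on $U$. It starts with $b=Z=\emptyset$ and has $r$ phases. In each phase:

1. Choose $j$ uniformly.
2. Repeat $w$ times: draw $e$ with probability $\lambda_e^b/Q$, using the current weights of $g_j$, and abort with the remaining probability. Add $e$ to $Z$, and add it to $b$ with probability $1/2$.
3. Redraw, by fair coins, the membership in $b$ of these $w$ variables.

Fix $U$, and suppose that a phase starts at a position with $\Delta>0$. With probability at least $1/K$ it chooses $j$ with $D_j\ge w$. As long as $D_j>0$, a draw lands in $U\setminus Z$ with probability at least $\varepsilon/Q$. The following coin decreases $D_j$ by at most one with probability at least $1/2$. With probability at least $2^{-w}$, the last step leaves $\Delta$ at most $w$ below its value at the start of the phase. All of this happens with probability at least

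$$K^{-1}(\varepsilon/4Q)^w\ge K^{-1}m^{-w/2}.$$

So if initially $\Delta\ge rw$, the process draws $rw$ distinct elements of $U$ with probability at least $(K^{-1}m^{-w/2})^r$. On the other hand, any fixed $rw$ distinct variables lie in the random set $U$ with probability at most $m^{-rw}$. Hence

$$\Pr(\Delta\ge rw)\le(Km^{-w/2})^r\le m^{-r/2}.$$

This proves the lemma. ∎

A *term* is a prescription of fewer than $w$ variables of $U$, together with a real value. A list of terms defines a function, namely the greatest value of a satisfied term, or $-\infty$ if there is none. The next lemma is Håstad's switching lemma [11] for our projection, proved by Razborov's encoding argument (see [5]).

**Lemma 5.** *Fix $U$ and a finite list of terms, none of which prescribes more than $t$ variables in one block. Assume $w\le m^{1/4}/32$, and let $s\ge1$ be an integer. With probability at least $1-m^{-s/2}$ over step (b), the function of the list becomes a decision tree of depth less than $s$ in the variables $z$.*

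*Proof.* Order the terms by decreasing value. A *configuration* $\xi$ assigns to each block either a pattern or the symbol "live". Define a decision tree as follows. Take the first term not contradicted by a known pattern, returning $-\infty$ if there is none. If this term involves no unqueried live block, return its value. Otherwise query all its unqueried live blocks in a fixed order, and repeat.

Suppose this tree has depth at least $s$. Fix a branch with at least $s$ queries and cut it after $s$ of them. Let $\gamma_1,\gamma_2,\dots$ be the terms that caused these queries, and let $Z_1,Z_2,\dots$ be the corresponding disjoint sets of blocks.

Let $\mathcal E(\xi)$ consist of the configurations obtained by giving every block of each $Z_i$ a pattern consistent with $\gamma_i$. By (8),

$$\Pr(\mathcal E(\xi))\ge\Pr(\xi)\Big(\frac{1-\rho}{2\rho m^{1/4}}\Big)^s.$$

For each query, record its place among the blocks of its term, whether it ends its set $Z_i$, and its answer. There are at most $(4w)^s$ records.

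The record and any $\xi'\in\mathcal E(\xi)$ determine $\xi$. Indeed, the terms preceding $\gamma_1$ remain contradicted in $\xi'$. The term $\gamma_1$ is not contradicted, because the patterns on $Z_1$ agree with it and it involves no block of a later $Z_i$. So we recover $\gamma_1$, and the record gives $Z_1$. Replace the patterns on $Z_1$ by the recorded answers, and recover $\gamma_2$ and $Z_2$ in the same way. Continuing, we find all the changed blocks.

For a fixed record, the sets $\mathcal E(\xi)$ are therefore disjoint. The probability of depth at least $s$ is at most $(32wm^{-3/4})^s\le m^{-s/2}$. ∎

The following lemma is the main step. It shows that one projection divides the logarithm of the number of arguments of a maximum by a constant multiple of $\log n$.

**Lemma 6.** *For every $\alpha\ge1$ there is $\alpha'$ such that the following holds for large $m$. Assume $T$ is the maximum of $K$ functions as in Lemma 4, with $\log K\le\ell^\alpha$. With probability at least $1-\exp(-\ell^\alpha)$, the function $T\circ\pi$ is within $2\varepsilon$ of a maximum of at most $(n+1)^h$ decision trees. These have depth at most $\ell^{\alpha'}$ and values in $[\min T,\max T]$, and $h$ is an integer with*

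$$0\le h\le16\log(4/\theta)\,\frac{\log K}{\ell^2}. \tag{10}$$

*Proof.* Apply Lemma 4 with $r=\lceil\ell^\alpha\rceil$, and fix a successful $U$. For a branch of $\mathcal D$, regard the branches of its $K$ small trees as terms. The function of this list is within $2\varepsilon$ of $T$ on that branch of $\mathcal D$.

Call a block *crowded* for a term if the term prescribes more than $t$ of its variables. A term has at most $h=\lfloor(w-1)/(t+1)\rfloor$ crowded blocks. If $h\ge1$, then $w-1\ge2$, so $w-1\le4\ell^{-1}\log K$. This proves (10).

Classify the terms by their set $J$ of crowded blocks. There are at most $(n+1)^h$ such sets. Fix a branch of $\mathcal D$, a set $J$, and patterns on $J$. In the corresponding class, delete the terms contradicted by these patterns, and remove the prescriptions on $J$ from the remaining terms. The new list satisfies the hypothesis of Lemma 5.

At most $2^{rw}(n+1)^h2^{qh}$ lists arise, and they do not depend on step (b). By (5) and (6), the logarithm of their number is bounded by a fixed power of $\ell$. Take $s$ to be a larger fixed power of $\ell$, rounded up. Then all these lists become decision trees of depth less than $s$. The total failure probability, including Lemma 4 and step (c), is at most $\exp(-\ell^\alpha)$.

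For each $J$, form one decision tree in the variables $z$. It first follows $\mathcal D$, then reads the live blocks of $J$, and then follows the tree of the resulting list. Its depth is at most $rw+h+s$. The maximum of these trees over $J$ is within $2\varepsilon$ of $T\circ\pi$. Clipping their values to $[\min T,\max T]$ does not increase this error. ∎

## 4. The Lower Bound

**Theorem 1.** *Fix integers $k,L,d\ge1$ and $0<\eta<1$. There is $c>0$ such that, for all large $n$, the QCP of Lemma 3 with $N=kL$ has the following property. Every $k$-round algorithm with*

$$\Lambda\le n^c,\qquad S\le\exp\big(c(\log n)^{L+1}\big)$$

*has error at least $\mu^{kL}-\eta$.*

*Proof.* Take $\theta=\eta/(4N)$. We may assume $\Lambda=n^c$. Use only the inputs of Lemma 3, of which there are at most $2^n$. Every stored number is then a function of $x$.

Put $\varepsilon_k=1/\Lambda$ and define, for $j=k,\dots,1$,

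$$\delta_j=\frac{\varepsilon_j}{2\Lambda^d},\qquad \varepsilon_{j-1}=\frac{\delta_j}{8L\Lambda}\Big(\frac{\delta_j}{\Lambda}\Big)^{C_0}.$$

Then put

$$Q_0=2\Lambda^{d+1},\qquad Q_j=\Lambda^d\max\big\{Q_{j-1},\ 4\Lambda^3(\Lambda/\delta_j)^{C_0}\big\}.$$

All $Q_j$ and $1/\varepsilon_j$ are bounded by a power of $\Lambda$ whose exponent depends only on $k,L,d$. By (6), for small $c$ the condition $4Q/\varepsilon\le\sqrt m$ will hold whenever we use Lemma 6.

We claim that, after $jL$ suitable projections, all numbers stored by the end of round $j$, including its light stages, are $(Q_j,\varepsilon_j)$-tame. The input components are $(2\Lambda,0)$-tame, which gives the claim for $j=0$.

Assume the claim for $j-1$. Apply Lemma 2, with $\delta=\delta_j$, to each heavy operation of round $j$. For large $n$ this gives at most $\exp(\ell^{L+2})$ functions $T$ in total. Each has oscillation at most $4\Lambda^2$. Each is a maximum of at most $K_0=S^3$ functions that are $(2\Lambda Q_{j-1},\varepsilon)$-tame, where $\varepsilon=2\Lambda\varepsilon_{j-1}$.

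Apply Lemma 6 with $\alpha=L+3$. By a union bound, one projection works for all these $T$. The resulting decision trees have depth at most $\ell^{\alpha'}\le\Lambda$, so they are $(4\Lambda^3,\varepsilon)$-tame. Hence the lemma can be applied again to their maxima. We apply it $L$ times in all.

Let $K_i=(n+1)^{h_i}$ be the bound on the number of trees after the $i$-th application. By (6) and (10), there is $C_1\ge1$, independent of $c$, such that

$$\log K_0\le cC_1\ell^{L+1},\qquad h_i\le C_1\ell^{-2}\log K_{i-1},\qquad \log K_i\le C_1\ell^{-1}\log K_{i-1}.$$

Thus $h_L\le cC_1^{L+1}<1$ for small $c$. Since $h_L$ is an integer, $K_L=1$.

After these projections, each $T$ is within $2L\varepsilon$ of a single decision tree of depth at most $\Lambda$. It is therefore $(4\Lambda^3,4L\varepsilon)$-tame. By Lemma 2 and the choice of $\varepsilon_{j-1}$, the outputs of the heavy stage are $(4\Lambda^3(\Lambda/\delta_j)^{C_0},\,2\delta_j)$-tame. Earlier numbers keep their tameness, and $\varepsilon_{j-1}\le2\delta_j$. The light stages multiply both parameters by at most $\Lambda^d$. This proves the claim.

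After $N=kL$ projections the tree has height $1$. The output $g$ of the algorithm at the top centre is $(Q_k,\varepsilon_k)$-tame. Choose $U$ as in step (a). For the weights of $g$ at $\emptyset$, the expected weight of $U$ is at most $Q_k/m\le\varepsilon_k$. So some $U$ satisfies

$$|g(U)-g(\emptyset)|\le2\varepsilon_k.$$

However, $V_1(U)=1$ and $V_1(\emptyset)=0$. By (9) and Lemma 3, the solutions for the two corresponding inputs differ at the top centre by at least $2\mu^N(1-2N\theta)$. On one of these inputs the error is at least

$$\mu^N(1-2N\theta)-\varepsilon_k\ge\mu^{kL}-\eta,$$

provided $n$ is large. ∎

**Remark 3.** Theorem 1 also holds for the classical fixed-cost operator, $\mu=1$. The tree problem still has a unique solution. Indeed, a largest difference between two solutions passes from a centre to a port and from a port to a child, and it vanishes at the leaves. The proof above is then unchanged. By induction on the height, SCP solves this problem exactly in $kL+2$ steps, whereas every algorithm in Theorem 1 has error at least $1-\eta$.

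**Remark 4.** For $\mu<1$, the lower bound also holds along a sequence of five-point Dirichlet Laplacians on rectangles, if we allow $R=O((\log n)^8)$. Here $P$ is the killed simple random walk, and SCP is still stable.

Replace each block by a diamond $|i_1|+|i_2|\le r$, where $r=\lceil\ell^4\rceil$. Its $4r$ boundary points are the ports, and $p_j$ are the exit probabilities from its centre. Since $i_1+i_2$ and $i_1-i_2$ perform independent simple walks, and exit takes at least $r$ steps, we have $p_j\le r^{-1/2}$. So (5) holds.

Place the diamonds and leaves in a row, well separated, inside a rectangle of width $O(r)$, and define $B$ as before. Take $f=2x_e/\mu+(1-\mu)^{-1}$ at leaves. Inside a diamond take $f=0$, except at the centre, where $f$ is the reciprocal of the diagonal entry of the diamond's Green function. Elsewhere let $f$ be a sufficiently negative constant. Then $u^*=2x_e/\mu$ at leaves, (7) holds, and $u^*=-(1-\mu)^{-1}$ at the remaining points outside the diamonds. Define $u^0$ in the same way with $V=1/2$ at all ports. The proof of Theorem 1 now applies.

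## 5. A Sampling Algorithm

We now show that the size in Theorem 1 is sharp, up to the constant in the exponent. Put

$$R_1=\frac{1+R+R^2}{1-\mu},\qquad \mathcal K=\{(v,f):\ \|v\|\le R_1,\ \|f\|\le R\}.$$

By Lemma 1, $(u^0,f)\in\mathcal K$ for every input, and $\|Fv\|\le R_1-1$ on $\mathcal K$.

**Algorithm SM** (sampled maxima)

$1^0$. Choose functions $T_{i,s}$ as in Lemma 7. Read $(f,u^0)$ and set $j:=0$;

$2^0$. Compute all $T_{i,s}(u^j,f)$ in parallel;

$3^0$. Set $u_i^{j+1}:=r^{-1}\sum_{s=1}^rT_{i,s}(u^j,f)$ for $i=1,\dots,n$;

$4^0$. Set $j:=j+1$, and return to $2^0$ if $j<k$.

**Lemma 7.** *For $L\ge1$ and $\delta>0$ there is $C=C(L,\delta,\mu,R)$ with the following property. For every QCP (1)–(3) with $n\ge2$, there are $r\le Cn$ and functions $T_{i,s}$ such that*

$$\Big|\frac1r\sum_{s=1}^rT_{i,s}(v,f)-(F^Lv)_i\Big|\le\delta\quad\text{on }\mathcal K,\qquad i=1,\dots,n.$$

*Each $T_{i,s}$ is a maximum of at most $\exp(C(\log n)^L)$ nondecreasing affine functions whose coefficients have absolute sum at most $C$.*

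*Proof.* Say that a family of functions on $\mathcal K$ has *order $j$* if the following holds for every $\delta>0$, with a constant $C$ independent of $n$ and of the QCP. Each member $g$ has a random approximation $\hat g$ with $E|\hat g-g|\le\delta$ at every point. Here $\hat g$ is a maximum of at most $\exp(C(\log n)^j)$ nondecreasing affine functions, with absolute coefficient sums at most $C$. In particular, $|\hat g|\le C'$ on $\mathcal K$ for a constant $C'$.

The coordinates $v_i$ have order $0$. The order is preserved by multiplying by $\mu$, adding $f_i$ or a bounded constant, taking the maximum of two functions, and taking limits that are uniform over all the problems. We need two more rules. Both use the fact that an average of $r$ maxima of $K$ affine functions is a maximum of $K^r$ affine functions.

First, if the $g_l$ have order $j$, so do the sums $\sum_lP_{il}g_l$. Draw $l$ with probability $P_{il}$ and take $\hat g_l$, or take $0$ with the remaining probability. The average of $r$ independent copies has expected error at most $\delta+C'/\sqrt r$. So a constant $r$ suffices.

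Second, maxima of at most $n$ functions $g_l$ of order $j$ have order $j+1$. Replace each $\hat g_l$ by the average $\bar g_l$ of $r$ independent copies. Hoeffding's maximal inequality gives

$$E\max_l|\bar g_l-g_l|\le\delta+C'\sqrt{2\log(2n)/r}.$$

So $r=O(\log n)$ suffices, and $\max_l\bar g_l$ has at most $n\exp(rC(\log n)^j)$ affine pieces.

By these rules, applying $B$ raises the order by one. Any fixed number of steps of the iteration in Lemma 1 then preserves it. That iteration converges uniformly, so applying $F$ raises the order by one. Hence the components of $F^Lv$ have order $L$.

Finally, the random approximations and their expectations are $C$-Lipschitz, and $\mathcal K$ has a $\delta/C$-net of $\exp(O(n))$ points. By Hoeffding's inequality, for each $i$ some average of $O(n)$ realizations is within $\delta$ of its expectation on the net. It is then within $4\delta$ of $(F^Lv)_i$ on all of $\mathcal K$. Rescale $\delta$. ∎

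**Theorem 2.** *Fix integers $k,L\ge1$ and $0<\eta<1$. There is $C$ such that, for every QCP (1)–(3) with $n\ge2$, Algorithm SM with $\delta=\eta/k$ is a $k$-round algorithm with $\Lambda\le C$, size at most $\exp(C(\log n)^L)$ and error at most $\mu^{kL}+\eta$. Its output is nondecreasing in $(f,u^0)$.*

*Proof.* Step $2^0$ is heavy and step $3^0$ is light. Since $\delta\le1$, the pairs $(u^j,f)$ stay in $\mathcal K$. Lemmas 1 and 7 give

$$\|u^{j+1}-u^*\|\le\mu^L\|u^j-u^*\|+\delta.$$

The error bound follows by induction. The other assertions are immediate from Lemma 7. ∎

**Theorem 3.** *Fix integers $k,L,d\ge1$ and a number $\varepsilon$ with $\mu^{kL}<\varepsilon<\mu^{k(L-1)}$. Let $\Lambda=\Lambda(n)$ tend to infinity with $\Lambda=n^{o(1)}$. Let $S(n)$ be the least size for which every QCP (1)–(3) of dimension $n$ has a $k$-round algorithm with stability bound $\Lambda$ and error at most $\varepsilon$. Then*

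$$S(n)=\exp\Theta\big((\log n)^L\big)\qquad(n\to\infty).$$

*Proof.* The upper bound is Theorem 2. For $L\ge2$, the lower bound is Theorem 1 with $L-1$ in place of $L$. For $L=1$, it follows from $S\ge2n$. ∎

**Remark 5.** Take $L=1$ in Theorem 1 and fix $p>1$. Among stable $k$-round algorithms of size $n^p$, the best error that can be guaranteed on all QCPs (1)–(3) tends to $\mu^k$. SCP attains this value with size $O(n)$.

**Remark 6.** These are worst-case results for fixed $k$, and Algorithm SM is meant to show sharpness rather than for practical use. The lower bound does not cover operations outside Section 2, such as the discontinuous choice of policy in unsmoothed policy iteration. Some restriction on $\Lambda$ is necessary, since for $\Lambda\ge n+R$ an entire step of SCP satisfies (4).
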